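# A sharp barrier gain threshold for safe distributed generalized Nash equilibrium seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control barrier function (CBF) dynamics of Meng, Li and Pavel, which seeks a generalized Nash equilibrium (GNE) over a network without violating the coupled constraints. Asymptotic convergence is known for affine constraints of full row rank when the barrier gain exceeds $\theta^2/(4\mu)$, where $\mu$ and $\theta$ are the strong monotonicity and Lipschitz constants of the game. We replace this bound by an explicit, strictly smaller threshold, which also lies below the largest Laplacian eigenvalue for every game. Above the threshold, we prove safety and exponential convergence for nonlinear convex constraints under Slater's condition, with no rank assumption. The threshold is sharp: at or below it, on complete graphs and cycles among others, some quadratic game has a feasible periodic orbit. For affine constraints, we also find the threshold under partial information with large consensus gain. The full-information result extends to multi-integrator agents.

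## 1 Introduction

In a generalized Nash equilibrium (GNE) problem, self-interested players share a set of constraints. When these constraints describe physical limits and the decisions are applied while they are being computed, a seeking algorithm must be feasible at all times, and not only in the limit.

Much of the literature concentrates on convergence. Primal-dual methods attain linear rates for affine constraints [3, 11], and recent schemes handle nonlinear shared constraints [9, 16]. Feasibility of the transient can be enforced with logarithmic penalties, whose weights must vary in time to reach the exact equilibrium [14].

Control barrier functions (CBFs) offer another route. Allibhoy and Cortés introduced centralized safe flows for optimization [1] and for variational inequalities [2], with global stability under monotonicity and contraction for polyhedral constraints. Distributed violation-free methods exist for optimization with separable costs [10, 13, 15]. The recent method of Yong and Pati [17] converges exponentially to a neighborhood of the optimum under a rank condition.

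For games, the closest work is by Meng, Li and Pavel [12]. Their main theorem [12, Theorem 1] assumes affine constraints of full row rank and a $\mu$-strongly monotone, $\theta$-Lipschitz pseudo-gradient. It gives safety and asymptotic convergence when the barrier gain satisfies $\alpha>\theta^2/(4\mu)$. This bound involves global constants of the game and grows with its condition number. No rate is given, and nonlinear constraints are left as an open problem.

We analyze the same dynamics. Let $\ell$ be the largest Laplacian eigenvalue of the network. The contributions are as follows.

1. We prove safety and exponential convergence whenever
$$\alpha>\ell\,\frac{\sqrt{\ell^2+2\ell\mu+\theta^2}-\ell-\mu}{\sqrt{\ell^2+2\ell\mu+\theta^2}-\ell+\mu}.$$
The right-hand side is at most $\min\{\ell,(\theta^2-\mu^2)/(4\mu)\}$. The constraints may be nonlinear and convex, and no rank condition is needed (Theorem 1). Any $\alpha>0$ works in potential games, and in all games after a local choice of edge weights (Corollary 1).
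2. We show that this condition cannot be weakened, even under all the assumptions of [12] (Theorem 2).
3. Under partial information, with affine constraints and large consensus gain, we show that the sharp threshold is given by the same formula with $\mu$ and $\theta$ divided by the number of players (Theorem 3).

The dynamics, its safety argument and the quadratic part of our Lyapunov function come from [12]. The idea of putting the optimal value of the safety quadratic program (QP) in a Lyapunov function comes from the centralized analysis in [2], and this value is related to Fukushima's gap function [5]. We combine the two with a potential term, in the spirit of Popov's criterion [8, Chapter 7], using a weight matched to the Laplacian spectrum. That weight produces the exact threshold.

Section 2 sets up the game. Section 3 treats full information, Section 4 partial information, and Section 5 multi-integrators. Section 6 gives examples and Section 7 concludes.

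*Notations.* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|y\|_L^2=y^\top Ly$. Vector inequalities are entrywise, and $y_\pm=\max\{\pm y,0\}$. The symbols col, diag, $\otimes$ and $\mathbf 1$ denote stacking, block-diagonal assembly, the Kronecker product and a vector of ones. $D^+$ is the upper right Dini derivative, and $\iota$ is the imaginary unit.

## 2 Preliminaries and game setup

### 2.1 Preliminary concepts

*Graph theory.* Consider a connected undirected graph on $N\ge2$ nodes with weights $a_{ij}$ and neighbor sets $\mathcal N_i$. Its Laplacian $\mathcal L$ has smallest positive eigenvalue $\sigma_2$ and largest eigenvalue $\ell$. Put $L=\mathcal L\otimes I_m$. The range of $L$ consists of the vectors whose $N$ blocks sum to zero, and $\|Ly\|^2\le\ell\|y\|_L^2$.

*Comparison principle.* If $V$ is continuous and $D^+V\le-kV$ at every time, then $V(t)\le V(0)\exp(-kt)$ [8, Lemma 3.4]. In particular, the CBF inequality $\dot b\le-\alpha b$ keeps $b$ nonpositive if $b(0)\le0$.

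### 2.2 Game setup

Player $i$ minimizes $J_i(x_i,x_{-i})$ over $x_i\in\mathbb R^{n_i}$, subject to
$$x\in\mathcal X=\Big\{x\in\mathbb R^n:\ \sum_{i=1}^Ng_i(x_i)\le0\Big\},$$
where $g_i:\mathbb R^{n_i}\to\mathbb R^m$ is private. Let $G_i$ be the Jacobian of $g_i$, and put
$$F(x)=\operatorname{col}\{\nabla_{x_i}J_i(x)\},\quad g(x)=\operatorname{col}\{g_i(x_i)\},\quad G_d(x)=\operatorname{diag}\{G_i(x_i)\}.$$

**Assumption 1.** (i) Each $J_i$ is continuously differentiable, and convex in $x_i$. (ii) Each component of each $g_i$ is convex with locally Lipschitz gradient. (iii) Some $\hat x$ satisfies $\sum_ig_i(\hat x_i)<0$.

**Assumption 2.** On $\mathcal X$, the map $F$ is $\mu$-strongly monotone and $\theta$-Lipschitz, with $0<\mu\le\theta$.

**Assumption 3.** The players communicate over a connected undirected graph.

These assumptions are implied by those of [12]. By [4, Theorem 2.3.3], there is a unique $x^*\in\mathcal X$ with $F(x^*)^\top(x-x^*)\ge0$ on $\mathcal X$, the variational GNE (v-GNE). By Slater's condition [4, Proposition 1.3.4], it is the only point of $\mathcal X$ for which some $\lambda^*\in\mathbb R^m_+$ satisfies
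$$F(x^*)+G_d(x^*)^\top(\mathbf 1\otimes\lambda^*)=0,\qquad \lambda^{*\top}\sum_ig_i(x_i^*)=0.\tag{1}$$
Write $e=x-x^*$ and $p=F(x)^\top e$. On $\mathcal X$,
$$p\ge F(x^*)^\top e+\mu\|e\|^2\ge\mu\|e\|^2.\tag{2}$$

The required gain depends on how far $F$ is from being a gradient.

**Definition 1.** A number $\beta\ge0$ is a *rotation bound* if some continuously differentiable function $\psi$ satisfies
$$0\le\psi(x)\le p,\qquad\|F(x)-\nabla\psi(x)\|\le\beta\|e\|\qquad\text{on }\mathcal X.\tag{3}$$

**Lemma 1.** *Under Assumptions 1 and 2, $\sqrt{\theta^2-\mu^2}$ is a rotation bound. If $F=\nabla P$ for some $P$, then $0$ is a rotation bound.*

*Proof.* For the first claim, take $\psi=F(x^*)^\top e+\frac\mu2\|e\|^2$. Then $0\le\psi\le p$ by (2), and
$$\|F(x)-F(x^*)-\mu e\|^2\le(\theta^2-2\mu^2+\mu^2)\|e\|^2.$$
For the second, take $\psi=P(x)-P(x^*)$. Convexity of $P$ on $\mathcal X$ gives $F(x^*)^\top e\le\psi\le p$. ∎

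Define the threshold
$$\alpha_*(\mu,\beta,\ell)=\ell\,\frac{S-\ell-\mu}{S-\ell+\mu},\qquad S=\sqrt{(\ell+\mu)^2+\beta^2}.\tag{4}$$
For $\beta=\sqrt{\theta^2-\mu^2}$, this is the expression in the introduction.

**Lemma 2.** *We have $0\le\alpha_*<\ell$ and $\alpha_*\le\beta^2/(4\mu)$. Let*
$$H(\alpha,\gamma)=4\alpha\gamma\mu(\gamma-\alpha+\mu)-(\gamma-\alpha)^2\beta^2.$$
*For $\alpha\in[0,\ell]$, $H(\alpha,\ell)$ has the sign of $\alpha-\alpha_*$. For every $\alpha>\alpha_*$, some $\gamma>\max\{\alpha,\ell\}$ satisfies $H(\alpha,\gamma)>0$.*

*Proof.* The bounds follow from $0\le S-\ell-\mu\le\beta^2/(2\ell)$ and $S-\ell+\mu\ge2\mu$. With $d=\ell-\alpha$,
$$H(\alpha,\ell)=-(\beta^2+4\ell\mu)d^2+4\ell\mu(\ell-\mu)d+4\ell^2\mu^2.$$
This concave quadratic is positive at $d=0$. Its only positive root is $2\ell\mu/(S-\ell+\mu)=\ell-\alpha_*$, which gives the sign claim. Since $H(\alpha,\alpha)>0$, we get $H(\alpha,\max\{\alpha,\ell\})>0$ for $\alpha>\alpha_*$. The last claim follows by continuity in $\gamma$. ∎

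## 3 CBF-based GNE seeking with a sharp gain condition

### 3.1 Distributed algorithm design

In this section every player can evaluate its partial gradient at the true profile $x$. Player $i$ runs
$$\begin{aligned}
\dot x_i&=-\nabla_{x_i}J_i(x)-G_i^\top\lambda_i,\qquad \dot z_i=\sum_{j\in\mathcal N_i}a_{ij}(\lambda_i-\lambda_j),\\
\lambda_i&\in\arg\min_{y\ge0}\ \tfrac12\|G_i^\top y\|^2+y^\top\Big[G_i\nabla_{x_i}J_i(x)-\alpha g_i(x_i)+\sum_{j\in\mathcal N_i}a_{ij}\big(z_i-z_j+\tfrac12y-\lambda_j\big)\Big].
\end{aligned}\tag{5}$$
For affine $g_i$, this is exactly the dynamics of [12]. As there, the local QPs are coupled through the neighbors' multipliers and are assumed to be solved simultaneously at each instant.

Put $v=-F(x)-G_d(x)^\top\lambda$. Stacking the optimality conditions of the local QPs gives
$$w:=Lz-\alpha g(x)-G_dv+L\lambda\ge0,\qquad\lambda\ge0,\qquad\lambda^\top w=0.\tag{6}$$
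Here $w$ is the gradient in $\lambda$ of the convex quadratic
$$Q(x,z,\lambda)=\tfrac12\|F(x)+G_d(x)^\top\lambda\|^2+\tfrac12\|\lambda\|_L^2+\lambda^\top(Lz-\alpha g(x)).$$
Hence (5) is equivalent to
$$\dot x=v,\qquad\dot z=L\lambda,\qquad\lambda\in\arg\min_{\lambda'\ge0}Q(x,z,\lambda').\tag{7}$$
Let $\Phi(x,z)$ denote the minimum value.

We will use one identity repeatedly. Since $G_d^\top\lambda=-(v+F)$, every pair $(x',z')$ and every $\lambda\ge0$ satisfy
$$\lambda^\top(Lz-\alpha g(x))=\lambda^\top L(z-z')+\alpha(v+F(x))^\top(x-x')+\rho,\tag{8}$$
where, by convexity of $g$,
$$\rho:=\lambda^\top\big[Lz'-\alpha g(x)-\alpha G_d(x)(x'-x)\big]\ \ge\ \lambda^\top(Lz'-\alpha g(x')).\tag{9}$$

Without a rank condition, $\lambda$ need not be unique. The vector field is still well defined.

**Lemma 3.** *Let Assumptions 1–3 hold and $\alpha>0$.*

(i) *The minimum in (7) is attained for all $(x,z)$. The quantities $\Phi$, $v$ and $L\lambda$ do not depend on the minimizer and are continuous in $(x,z)$. Continuously differentiable solutions exist from every initial condition.*

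(ii) *Every solution with $x(0)\in\mathcal X$ remains in $\mathcal X$.*

(iii) *If $g$ is affine, the solution from any $(x(0),z(0))$ with $x(0)\in\mathcal X$ is unique.*

*Proof.* (i) Choose $\hat z$ with
$$L\hat z-\alpha g(\hat x)=-\tfrac\alpha N\,\mathbf 1\otimes\sum_ig_i(\hat x_i).$$
This vector is at least $\eta\mathbf 1$ for some $\eta>0$. Apply (8)–(9) with $(\hat x,\hat z)$ and complete the squares in $v$ and $\lambda$:
$$Q\ge\eta\mathbf 1^\top\lambda+\alpha F(x)^\top(x-\hat x)-\tfrac{\alpha^2}2\|x-\hat x\|^2-\tfrac12\|z-\hat z\|_L^2.$$
Since $Q(x,z,0)=\frac12\|F(x)\|^2$, minimizers exist and are bounded when $(x,z)$ is bounded.

The function $Q$ is a strictly convex function of $(v,L^{1/2}\lambda)$ plus a linear function of $\lambda$. All minimizers therefore give the same $v$ and $L\lambda$. Along a convergent sequence of points $(x,z)$, every limit point of minimizers is a minimizer at the limit. This proves continuity, and Peano's theorem gives existence.

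(ii) Summing the blocks of $w\ge0$ gives $\frac d{dt}\sum_ig_i(x_i)\le-\alpha\sum_ig_i(x_i)$.

(iii) Let $\Delta$ denote the difference between two solutions. By (6), $\Delta\lambda^\top\Delta w\le0$. Hence $\Delta z^\top L\Delta\lambda\le-(\Delta v+\Delta F)^\top(\Delta v+\alpha\Delta x)$, and
$$\tfrac12\tfrac d{dt}\big(\alpha\|\Delta x\|^2+\|\Delta z\|^2\big)\le-\|\Delta v\|^2-\Delta F^\top(\Delta v+\alpha\Delta x)\le\big(\tfrac{\theta^2}4+\alpha\theta\big)\|\Delta x\|^2.$$
Gronwall's inequality gives uniqueness. ∎

We do not claim uniqueness for nonlinear constraints. The results below hold for every maximal solution.

### 3.2 Convergence analysis

We first identify the equilibria and bound the distance to them. Let
$$\mathcal Z^*=\{z:Lz\ge\alpha g(x^*)\}.$$
This set is a polyhedron even when $g$ is nonlinear. It therefore admits an error bound of Hoffman's type [7], with a constant that depends only on the graph.

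**Lemma 4.** *Under Assumptions 1–3, $\mathcal Z^*$ is nonempty, the equilibrium set of (7) is $\{x^*\}\times\mathcal Z^*$, and*
$$\operatorname{dist}(z,\mathcal Z^*)\le\frac{\sqrt N}{\sigma_2}\big\|(Lz-\alpha g(x^*))_-\big\|\qquad\text{for all }z.\tag{10}$$

*Proof.* For (10), the $m$ constraints can be treated separately, so assume $m=1$. The vector $y=Lz-\alpha g(x^*)$ has nonnegative sum, because $x^*\in\mathcal X$. If $y_-=0$, then $z\in\mathcal Z^*$. Otherwise put
$$y'=\Big(1-\frac{\mathbf 1^\top y_-}{\mathbf 1^\top y_+}\Big)y_+.$$
Then $y'\ge0$ and $\mathbf 1^\top(y'-y)=0$, so $z+L^\dagger(y'-y)\in\mathcal Z^*$, where $L^\dagger$ is the pseudoinverse. The vectors $y_+$ and $y_-$ have disjoint supports, and $y_-$ has at most $N-1$ nonzero entries. Thus
$$\|y'-y\|^2\le\|y_-\|^2+(\mathbf 1^\top y_-)^2\le N\|y_-\|^2.$$
Since $\|L^\dagger\|=1/\sigma_2$, this proves (10) and nonemptiness.

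On $\{x^*\}\times\mathcal Z^*$, the multiplier $\mathbf 1\otimes\lambda^*$ satisfies (6) with $v=0$. Conversely, if $v=0$ and $L\lambda=0$, then (6) shows that $x$ is feasible and satisfies (1). Hence $x=x^*$, and $w\ge0$ means $z\in\mathcal Z^*$. ∎

From now on, let $z^*$ be the projection of $z$ onto $\mathcal Z^*$, let $\tilde z=z-z^*$, and take $(x',z')=(x^*,z^*)$ in (8). Then $\rho\ge0$ by (9). Put
$$V_0=\tfrac\alpha2\|e\|^2+\tfrac12\|\tilde z\|^2.$$

**Lemma 5.** *Under Assumptions 1–3, along every solution with $x(0)\in\mathcal X$,*
$$\dot V_0=-\|v\|^2-F^\top v-\alpha p-\|\lambda\|_L^2-\rho,\tag{11}$$
$$D^+\Phi\le(\alpha-\mu)\|v\|^2+\alpha F^\top v+\ell\|\lambda\|_L^2.\tag{12}$$

*Proof.* The gradient of $\frac12\operatorname{dist}^2(z,\mathcal Z^*)$ is $\tilde z$, so $\dot V_0=\alpha e^\top v+\lambda^\top L\tilde z$. By (8),
$$\lambda^\top(Lz-\alpha g)=\dot V_0+\alpha p+\rho.$$
By $\lambda^\top w=0$, the left-hand side equals $-(v+F)^\top v-\|\lambda\|_L^2$. This proves (11).

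For (12), fix $t$ and freeze a minimizer $\lambda$ at time $t$. The increment of $\Phi$ over $[t,t+h]$ is at most that of $Q(\cdot,\cdot,\lambda)$.

The map $A(y)=F(y)+G_d(y)^\top\lambda$ is locally Lipschitz on $\mathcal X$. It is also $\mu$-strongly monotone there, because $\lambda^\top g$ is convex. Let $\Delta$ denote increments over $[t,t+h]$. We have $A(x(t))=-v$, $\Delta x=hv+o(h)$ and $\Delta A=O(h)$. Therefore
$$\Delta\big(\tfrac12\|A\|^2\big)=-v^\top\Delta A+O(h^2)=-h^{-1}\Delta x^\top\Delta A+o(h)\le-h\mu\|v\|^2+o(h).$$
The remaining terms of $Q$ have time derivative
$$\|L\lambda\|^2-\alpha\lambda^\top G_dv\le\ell\|\lambda\|_L^2+\alpha(v+F)^\top v.$$
Adding the two contributions gives (12). ∎

We can now state the main result.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\beta$ be a rotation bound (for instance $\sqrt{\theta^2-\mu^2}$), and let*
$$\alpha>\alpha_*(\mu,\beta,\ell).$$
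*Then every solution of (5) with $x(0)\in\mathcal X$ and arbitrary $z(0)$ exists for all $t\ge0$, remains in $\mathcal X$, and satisfies*
$$\|x(t)-x^*\|+\|z(t)-z_\infty\|\le C\exp(-kt)$$
*for some $z_\infty\in\mathcal Z^*$. The constant $C$ depends on the initial condition. The exponent $k>0$ depends only on $\alpha,\mu,\beta,N,\sigma_2,\ell$ and $\max_{\|x-x^*\|\le1}\|G_d(x)\|$.*

*Proof.* Invariance is Lemma 3(ii). Take $\gamma$ from Lemma 2 and $\psi$ from (3), and define the continuous function
$$V=\Phi+\gamma V_0+(\gamma-\alpha)\psi.$$
We compare it with
$$W=\|v\|^2+p+\|\lambda\|_L^2+\rho.$$

*Step 1: lower bound.* By (8),
$$\Phi=\tfrac12\|v\|^2+\tfrac12\|\lambda\|_L^2+\lambda^\top L\tilde z+\alpha v^\top e+\alpha p+\rho.$$
Completing squares gives
$$\begin{aligned}
V={}&\tfrac12\|v+\alpha e\|^2+\tfrac{\alpha(\gamma-\alpha)}2\|e\|^2+\alpha p+(\gamma-\alpha)\psi+\rho\\
&+\tfrac12\|\lambda+\tilde z\|_L^2+\tfrac12\tilde z^\top(\gamma I-L)\tilde z.
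\end{aligned}\tag{13}$$
Every term is nonnegative. In particular,
$$V\ge\alpha\mu\|e\|^2+\tfrac12\|\lambda+\tilde z\|_L^2+\tfrac{\gamma-\ell}2\|\tilde z\|^2.\tag{14}$$

*Step 2: decrease.* By Lemma 5,
$$D^+V\le-(\gamma-\alpha+\mu)\|v\|^2-(\gamma-\alpha)(F-\nabla\psi)^\top v-\alpha\gamma p-(\gamma-\ell)\|\lambda\|_L^2-\gamma\rho.\tag{15}$$
The inequality $H(\alpha,\gamma)>0$ says that
$$\tau:=\frac{(\gamma-\alpha)\beta}{2\sqrt{\alpha\gamma\mu(\gamma-\alpha+\mu)}}<1.$$
By (3), Young's inequality and (2), the cross term in (15) is at most
$$(\gamma-\alpha)\beta\|e\|\|v\|\le\tau\big[(\gamma-\alpha+\mu)\|v\|^2+\alpha\gamma p\big].$$
Hence $D^+V\le-k_1W$, where
$$k_1=\min\{(1-\tau)(\gamma-\alpha+\mu),\ (1-\tau)\alpha\gamma,\ \gamma-\ell\}>0.$$

*Step 3: upper bound.* Suppose $\|e\|\le R$, and let $M$ be the maximum of $\|G_d\|$ on the ball of radius $R$ about $x^*$. By (6),
$$Lz-\alpha g(x^*)\ge G_dv-L\lambda+\alpha(g(x)-g(x^*)).$$
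The right-hand side has norm at most $M\|v\|+\sqrt\ell\|\lambda\|_L+\alpha M\|e\|$. So (10), (2) and the Cauchy–Schwarz inequality give
$$\|\tilde z\|^2\le BW,\qquad B=\frac N{\sigma_2^2}\Big(M^2+\ell+\frac{\alpha^2M^2}\mu\Big).\tag{16}$$
From (13), using $\psi\le p$ and $\gamma\ge\max\{\alpha,\ell\}$,
$$V\le\|v\|^2+\alpha\gamma\|e\|^2+\gamma p+\rho+\|\lambda\|_L^2+\gamma\|\tilde z\|^2\le k_2(R)\,W,$$
where $k_2(R)=1+\gamma(1+\alpha/\mu+B)$.

*Step 4: conclusion.* By Step 2, $V$ is nonincreasing. By (14), both $\|e\|$ and
$$\|\dot z\|\le\sqrt\ell\,\|\lambda+\tilde z\|_L+\ell\|\tilde z\|$$
are bounded by constant multiples of $\sqrt V$. The solution therefore exists for all time, with $\|e\|\le R_0:=\sqrt{V(0)/(\alpha\mu)}$.

Steps 2 and 3 give $D^+V\le-k_1V/k_2(R_0)$, so $\|e\|\le1$ after a finite time. From then on, $D^+V\le-2kV$ with $k=k_1/(2k_2(1))$. Thus $e$, $\tilde z$ and $\dot z$ are all $O(\exp(-kt))$. Integrating $\dot z$ completes the proof. ∎

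**Remark 1.** For $\beta=\sqrt{\theta^2-\mu^2}$, Lemma 2 gives $\alpha_*<\theta^2/(4\mu)$, so Theorem 1 contains [12, Theorem 1]. For affine constraints $k_2$ does not depend on $R$, and the estimate $V(t)\le V(0)\exp(-2kt)$ holds from $t=0$. The exponent involves neither the Slater margin nor a smallest singular value of the constraint matrix.

**Corollary 1.** *Let Assumptions 1 and 3 hold.*

(i) *Under Assumption 2, the conclusion of Theorem 1 holds for all $\alpha\ge\ell$. If $F$ is a gradient, it holds for all $\alpha>0$.*

(ii) *If $\alpha>\ell$, it holds when $F$ is strongly monotone and only locally Lipschitz on $\mathcal X$.*

(iii) *Given any $\alpha>0$, edge weights $0<a_{ij}<\alpha/(d_i+d_j)$ with $d_i=|\mathcal N_i|$ ensure $\alpha>\ell$.*

*Proof.* Part (i) follows from Lemmas 1 and 2.

For (ii), take $\gamma=\alpha$ and $\tau=0$ in the proof above. Then $\psi$ disappears from $V$. Lemmas 3(i)–(ii), 4 and 5 use no global Lipschitz constant, so all four steps remain valid.

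For (iii), the Cauchy–Schwarz inequality gives $(y_i-y_j)^2\le(d_i+d_j)(y_i^2/d_i+y_j^2/d_j)$. Summing over the edges yields $y^\top\mathcal Ly<\alpha\|y\|^2$ for $y\ne0$. ∎

The players can thus choose the barrier gain freely and set the weights from their neighbors' degrees, without knowing $\mu$ or $\theta$.

### 3.3 Sharpness of the gain condition

Call a connected graph *hub-free* if $\mathcal L$ has a unit eigenvector $\xi$ for $\ell$ with $\xi_i^2\le\frac12$ for all $i$. Complete graphs with equal weights are hub-free: take $\xi=(1,-1,0,\dots,0)/\sqrt2$. So are cycles with equal weights and $N\ge4$, whose real Fourier eigenvectors satisfy $\xi_i^2\le2/N$. Hub-free graphs therefore exist for every $N\ge2$ and $\ell>0$.

**Theorem 2.** *Let the graph be hub-free, $0<\mu<\theta$, $\beta=\sqrt{\theta^2-\mu^2}$ and $0<\alpha\le\alpha_*(\mu,\beta,\ell)$. There is a quadratic game satisfying Assumption 1, with affine constraints of full row rank and with $F$ being $\mu$-strongly monotone and $\theta$-Lipschitz on $\mathbb R^n$, for which (5) has a solution with $x(t)\in\mathcal X$ periodic and nonconstant.*

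*Proof. Step 1: the game.* The numbers $\xi_i^2$ sum to one and none exceeds $\frac12$. They are therefore the side lengths of a closed, possibly degenerate, planar polygon. That is, $\sum_i\xi_i^2\exp(\iota\varphi_i)=0$ for some angles $\varphi_i$.

The vectors $b=\operatorname{col}\{\xi_i\cos\varphi_i\}$ and $b'=\operatorname{col}\{\xi_i\sin\varphi_i\}$ are then orthogonal to $\xi$, and $\|b\|^2+\|b'\|^2=1$. Hence
$$T=\xi\xi^\top-bb^\top-b'b'^\top$$
is symmetric with zero diagonal, $T\xi=\xi$ and $\|T\|=1$.

Let $n_i=m=2$, and let $E$ be the planar rotation by $\pi/2$. For $\kappa>0$ to be chosen, define
$$J_i=\tfrac\mu2\|x_i\|^2-\beta\sum_{j\ne i}T_{ij}\,x_i^\top Ex_j-\kappa\mathbf 1^\top x_i,\qquad g_i(x_i)=\kappa x_i.\tag{17}$$
Then $F(x)=(\mu I-\beta\,T\otimes E)x-\kappa\mathbf 1$. The matrix $T\otimes E$ is skew-symmetric with norm one, so $F$ has the constants $\mu$ and $\theta$. Assumption 1 and the rank condition clearly hold.

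*Step 2: a candidate orbit.* Identify $\mathbb R^2$ with $\mathbb C$, so that $E$ is multiplication by $\iota$. For $\omega>0$, $h\in\mathbb C$ and $\epsilon>0$, put
$$x(t)=\epsilon\exp(\iota\omega t)\,\xi,\qquad\lambda(t)=\mathbf 1_{2N}-\frac h\kappa\,x(t),\qquad z(t)=-\frac{\ell h}{\iota\omega\kappa}\,x(t).\tag{18}$$
Since $\mathbf 1^\top\xi=0$, we have $x(t)\in\mathcal X$. Also $\dot z=L\lambda$, and $\lambda\ge0$ for small $\epsilon$. The equation $\dot x=v$ holds if $h=h_1(\omega)$, where
$$h_s(\omega)=\mu+\iota(s\omega-\beta).$$
(The case $s=N$ is used in Section 4.) Substituting $v=\dot x$ in (6) gives
$$w=\frac{\alpha+\iota\omega}\kappa\big(\Gamma(\omega)h-\kappa^2\big)x,\qquad\Gamma(\omega)=\ell\,\frac{\ell-\alpha+\iota(\omega+\alpha\ell/\omega)}{\alpha^2+\omega^2}.\tag{19}$$
If $\Gamma(\omega)h$ is real and positive, the choice $\kappa^2=\Gamma(\omega)h$ gives $w=0$, and (18) is a solution.

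*Step 3: the frequency.* The imaginary part of $\Gamma h_s$ is a positive multiple of
$$q_s(\omega)=\big(s(\ell-\alpha)+\mu\big)\omega^2-(\ell-\alpha)\beta\omega+\alpha\ell\mu.$$
Since $\alpha<\ell$, every real root of $q_s$ is positive and satisfies $s\omega<\beta$. At such a root, the real part of $\Gamma h_s$ is a positive multiple of
$$(\ell-\alpha)\mu+(\omega+\alpha\ell/\omega)(\beta-s\omega)>0.$$
Finally, $q_1$ has discriminant $-H(\alpha,\ell)$, which is nonnegative by Lemma 2. So a root exists. ∎

**Remark 2.** On a hub-free graph, (5) converges for all games with constants $(\mu,\theta)$ and all feasible initial conditions if and only if $\alpha>\alpha_*(\mu,\sqrt{\theta^2-\mu^2},\ell)$. No weaker condition stated in terms of $\mu,\theta,\ell$ and $N$ is therefore possible. For other graphs, such as stars, we prove only sufficiency.

## 4 The gain threshold under partial information

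In this section the constraints are affine, so $G_d$ is constant, and $F$ is $\theta$-Lipschitz on all of $\mathbb R^n$. No rank condition is imposed.

### 4.1 Distributed algorithm design

We use the partial-information dynamics of [12], which builds on the estimation scheme of [6]. Player $i$ stores a vector $\mathbf x_i\in\mathbb R^n$. Its $i$th block is the decision $x_i$, and its other blocks estimate the other decisions.

Let $\mathbf x=\operatorname{col}\{\mathbf x_i\}$, and let $\mathcal R$ be the selection matrix with $x=\mathcal R\mathbf x$. Put $\mathbf L=\mathcal L\otimes I_n$ and $\mathbf F(\mathbf x)=\operatorname{col}\{\nabla_{x_i}J_i(\mathbf x_i)\}$. For a consensus gain $c>0$, let $\mathbf F_a=\mathcal R^\top\mathbf F(\mathbf x)+c\mathbf L\mathbf x$. The dynamics is
$$\begin{aligned}
\dot{\mathbf x}&=\mathbf v:=-\mathbf F_a-\mathcal R^\top G_d^\top\lambda,\qquad\dot z=L\lambda,\\
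\lambda&\in\arg\min_{y\ge0}\ \tfrac12\|\mathbf F_a+\mathcal R^\top G_d^\top y\|^2+\tfrac12\|y\|_L^2+y^\top(Lz-\alpha g(x)).
\end{aligned}\tag{20}$$
This is (7) for the operator $\mathbf F_a$ and the constraint map $g(\mathcal R\mathbf x)$. Thus (6) holds with $v=\mathcal R\mathbf v=\dot x$. The proofs of Lemma 3 and of (11) do not use monotonicity, so both apply to (20).

### 4.2 Convergence analysis

The operator $\mathbf F_a$ need not be monotone, so (12) is not available. We compare it with
$$\mathbf F_0=\mathcal R^\top F(x)+c\mathbf L\mathbf x=\mathbf F_a-\mathcal R^\top\delta,\qquad\delta=\mathbf F(\mathbf x)-F(x).$$
Let $\lambda_0$, $\mathbf v_0$ and $\Phi_0$ be a minimizer, the velocity and the minimum value obtained from (20) at the same point $(\mathbf x,z)$, with $\mathbf F_0$ in place of $\mathbf F_a$. They are used only in the analysis.

**Lemma 6.** *Let $\nu^2=(N+1)/\sigma_2$. Then*
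$$\|\mathbf y-\mathbf 1\otimes\mathcal R\mathbf y\|\le\nu\|\mathbf y\|_{\mathbf L}\quad\text{for all }\mathbf y,\tag{21}$$
$$\max\{\|\mathbf v-\mathbf v_0\|,\ \|\lambda-\lambda_0\|_L\}\le\|\delta\|\le\theta\nu^2\|\mathbf v\|/c.\tag{22}$$

*Proof.* Let $\mathbf y_\perp$ be the component of $\mathbf y$ orthogonal to $\ker\mathbf L$. Then $\mathbf y-\mathbf 1\otimes\mathcal R\mathbf y=\mathbf y_\perp-\mathbf 1\otimes\mathcal R\mathbf y_\perp$. The two terms are orthogonal, so the squared norm is at most $(N+1)\|\mathbf y_\perp\|^2$. This gives (21).

The vector $\varepsilon=\mathbf x-\mathbf 1\otimes x$ satisfies $\mathcal R\varepsilon=0$. So (20) and (21) give
$$-\varepsilon^\top\mathbf v=c\|\varepsilon\|_{\mathbf L}^2\ge c\|\varepsilon\|^2/\nu^2.$$
Together with $\|\delta\|\le\theta\|\varepsilon\|$, this proves the second inequality in (22).

Let $w_0$ be the slack in (6) for the QP with $\mathbf F_0$. Complementarity gives
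$$0\ge(\lambda-\lambda_0)^\top(w-w_0)=(\mathbf v-\mathbf v_0+\mathcal R^\top\delta)^\top(\mathbf v-\mathbf v_0)+\|\lambda-\lambda_0\|_L^2,$$
which proves the first inequality in (22). ∎

**Theorem 3.** *Let Assumptions 1–3 hold, with $g$ affine and $F$ being $\theta$-Lipschitz on $\mathbb R^n$.*

(i) *Let $\beta$ be a rotation bound and $\alpha>\alpha_*(\mu/N,\beta/N,\ell)$. There is $c_0$, depending only on $\alpha,\mu,\theta,\beta$ and the graph, such that the following holds for all $c\ge c_0$. Every solution of (20) with $x(0)\in\mathcal X$ exists for all time, keeps $x(t)$ in $\mathcal X$, and satisfies $\mathbf x(t)\to\mathbf 1\otimes x^*$ exponentially. The exponent does not depend on the initial condition.*

(ii) *Let the graph be complete with equal weights, $\beta=\sqrt{\theta^2-\mu^2}$ and $0<\alpha<\alpha_*(\mu/N,\beta/N,\ell)$. For every sufficiently large $c$, some game of the form (17) has a solution of (20) with $x(t)\in\mathcal X$ periodic and nonconstant.*

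*Proof.* (i) Invariance follows from Lemma 3. By Lemma 2 applied to $(\mu/N,\beta/N)$, there are $\gamma>\max\{\alpha,\ell\}$ and $\tau\in[0,1)$ such that
$$(\gamma-\alpha)\beta\|e\|\|v\|\le\tau\big[(N(\gamma-\alpha)+\mu)\|v\|^2+\alpha\gamma p\big].\tag{23}$$
Put $\mathbf e=\mathbf x-\mathbf 1\otimes x^*$ and $\mathbf p=\mathbf F_0^\top\mathbf e=p+c\|\mathbf x\|_{\mathbf L}^2$. Define
$$\begin{aligned}
V_0&=\tfrac\alpha2\|\mathbf e\|^2+\tfrac12\|\tilde z\|^2,\qquad V=\Phi_0+\gamma V_0+(\gamma-\alpha)\big(\psi(x)+\tfrac c2\|\mathbf x\|_{\mathbf L}^2\big),\\
W&=\|\mathbf v\|^2+c\|\mathbf v\|_{\mathbf L}^2+\mathbf p+\|\lambda\|_L^2.
\end{aligned}$$
The algebraic identity (13), applied to $(\mathbf F_0,\lambda_0,\mathbf v_0)$, gives
$$V\ge\tfrac{\alpha(\gamma-\alpha)}2\|\mathbf e\|^2+\tfrac{\gamma-\ell}2\|\tilde z\|^2.\tag{24}$$

To bound $D^+\Phi_0$, freeze $\lambda_0$ as in Lemma 5. Over $[t,t+h]$, the first term of the QP objective changes by $-\mathbf v_0^\top\Delta\mathbf F_0+O(h^2)$. Moreover,
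$$\mathbf v^\top\Delta\mathbf F_0\ge h\big(\mu\|v\|^2+c\|\mathbf v\|_{\mathbf L}^2\big)+o(h),\qquad\|\Delta\mathbf F_0\|\le h\big(\theta\|v\|+c\sqrt\ell\,\|\mathbf v\|_{\mathbf L}\big)+o(h).$$
The other terms have derivative $(L\lambda_0)^\top L\lambda+\alpha(\mathbf v_0+\mathbf F_0)^\top\mathbf v$. Replacing $(\mathbf v_0,\lambda_0)$ by $(\mathbf v,\lambda)$ with the help of (22), we obtain
$$\begin{aligned}
D^+\Phi_0\le{}&\alpha\|\mathbf v\|^2-\mu\|v\|^2-c\|\mathbf v\|_{\mathbf L}^2+\alpha\mathbf F_0^\top\mathbf v+\ell\|\lambda\|_L^2\\
&+\|\delta\|\big(\theta\|v\|+c\sqrt\ell\,\|\mathbf v\|_{\mathbf L}+\alpha\|\mathbf v\|+\ell\|\lambda\|_L\big).
\end{aligned}$$
From (11) for $\mathbf F_a$, and from (3),
$$\begin{aligned}
\dot V_0&\le-\|\mathbf v\|^2-\mathbf F_0^\top\mathbf v-\alpha\mathbf p-\|\lambda\|_L^2+\|\delta\|\,\|v+\alpha e\|,\\
\tfrac d{dt}\big(\psi+\tfrac c2\|\mathbf x\|_{\mathbf L}^2\big)&\le\mathbf F_0^\top\mathbf v+\beta\|e\|\|v\|.
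\end{aligned}$$

Let $c\ge1$, and let $K$ denote constants that depend only on $\alpha,\gamma,\mu,\theta$ and the graph. By (22), each term containing $\|\delta\|$ is at most $Kc^{-1/2}W$. The terms $\mathbf F_0^\top\mathbf v$ cancel in the sum, which leaves
$$\begin{aligned}
D^+V\le{}&-(\gamma-\alpha)\|\mathbf v\|^2-\mu\|v\|^2-c\|\mathbf v\|_{\mathbf L}^2-\alpha\gamma\mathbf p-(\gamma-\ell)\|\lambda\|_L^2\\
&+(\gamma-\alpha)\beta\|e\|\|v\|+Kc^{-1/2}W.
\end{aligned}$$
By (21),
$$N\|v\|^2\le(\|\mathbf v\|+\nu\|\mathbf v\|_{\mathbf L})^2\le\|\mathbf v\|^2+Kc^{-1/2}W.$$
Combining this with (23) gives $D^+V\le-(k_1-Kc^{-1/2})W$, where
$$k_1=\min\{1,\ (1-\tau)(\gamma-\alpha),\ (1-\tau)\alpha\gamma,\ \gamma-\ell\}.$$
Thus $D^+V\le-k_1W/2$ for $c\ge c_0:=\max\{1,(2K/k_1)^2\}$.

It remains to bound $V$ by $W$. Evaluate the QP for $\mathbf F_0$ at $\mathbf 1\otimes\lambda^*$ and use (1):
$$\Phi_0\le\tfrac12\big\|\mathcal R^\top(F(x)-F(x^*))+c\mathbf L\mathbf x\big\|^2+\alpha F(x^*)^\top e\le\theta^2\|e\|^2+c^2\ell\|\mathbf x\|_{\mathbf L}^2+\alpha p.$$
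Also $\|\mathbf e\|\le\sqrt N\|e\|+\nu\|\mathbf x\|_{\mathbf L}$ by (21), and $\psi\le p$. The bound (16) holds with the present $W$, by the same proof. Hence $V\le k_2W$ for a constant $k_2$ that does not depend on the state, and $V$ decays exponentially.

By (24), $\mathbf e$ and $\tilde z$ decay exponentially. Finally, $Lz$ is bounded on $\mathcal Z^*$ and $\sum_iz_i$ is constant in time. So $z$ is bounded, and the solution exists for all time.

(ii) Let $a=\ell/N$ be the edge weight. Take $x,\lambda,z$ as in (18), and let every player other than $i$ hold the estimate
$$y_i=\chi x_i,\qquad\chi=\frac{ca}{ca+\iota\omega}.$$
These estimates satisfy their equations $\dot y_i=ca(x_i-y_i)$. The consensus term in $\dot x_i$ equals $-(N-1)\dot y_i$. The equation for $x$ therefore holds if
$$h=\hat h_c(\omega):=\mu+\iota\omega\big(1+(N-1)\chi\big)-\iota\beta\chi.$$
As $c\to\infty$, $\hat h_c\to h_N$ uniformly on compact sets of frequencies.

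By Lemma 2 for $(\mu/N,\beta/N)$, the polynomial $q_N$ has positive discriminant, and hence a simple positive root. On a small closed interval around this root, $\operatorname{Re}(\Gamma h_N)>0$ and $\operatorname{Im}(\Gamma h_N)$ has opposite signs at the endpoints. Both properties hold for $\Gamma\hat h_c$ when $c$ is large. So $\Gamma\hat h_c$ is real and positive at some $\omega$. Taking $\kappa^2$ equal to this value gives $w=0$ in (19). ∎

**Remark 3.** The threshold in Theorem 3 is at most $\min\{\ell,\beta^2/(4N\mu)\}$ and does not depend on $c$. The gain required by [12, Theorem 2] exceeds $Nc^2\ell^2/(4\mu)$. Our $c_0$ may be larger than the consensus gain required there, so the two results are complementary for moderate $c$.

## 5 Extension to multi-integrator agents

Suppose that $x_i^{(r)}=u_i$, under full information. Following [12], choose $\alpha_1,\dots,\alpha_{r-1}>0$ and set
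$$\zeta^0=x,\qquad\zeta^j=\zeta^{j-1}+\dot\zeta^{j-1}/\alpha_j,\quad j=1,\dots,r-1.$$
Then $\dot\zeta_i^{r-1}$ equals $u_i/(\alpha_1\cdots\alpha_{r-1})$ plus a linear combination of the states of player $i$. Each player can therefore choose $u_i$ so that $(\zeta^{r-1},z)$ obeys (5).

**Corollary 2.** *Under the hypotheses of Theorem 1, suppose that $\zeta^j(0)\in\mathcal X$ for $j=0,\dots,r-1$. Then $x(t)\in\mathcal X$ for all $t\ge0$, and $x-x^*,x^{(1)},\dots,x^{(r-1)}$ tend to zero exponentially.*

*Proof.* By Theorem 1, $\zeta^{r-1}$ stays in $\mathcal X$ and tends to $x^*$ exponentially. For each $j$,
$$\zeta^{j-1}(t)=\exp(-\alpha_jt)\,\zeta^{j-1}(0)+\int_0^t\alpha_j\exp(-\alpha_j(t-s))\,\zeta^j(s)\,ds.$$
The right-hand side is a weighted average, and $\mathcal X$ is closed and convex. Both properties thus pass from $\zeta^j$ to $\zeta^{j-1}$. Finally, $(x-x^*,x^{(1)},\dots,x^{(r-1)})$ is a linear function of $(\zeta^j-x^*)_{j<r}$. ∎

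## 6 Examples

### 6.1 Networked Cournot game

The Cournot game simulated in [12] has quadratic production costs and the price $\bar P-\Xi Ax$. When $\Xi$ is symmetric, the pseudo-gradient is affine with a symmetric Jacobian, so it is a gradient. Corollary 1 then gives safe exponential convergence for every $\alpha>0$ on every connected network. The same holds after adding smooth separable convex constraints, such as a quadratic emission cap, provided Slater's condition is kept.

### 6.2 A game at the threshold

Take the cycle on four nodes with unit weights, so that $\ell=4$. Let $x_i\in\mathbb R^2$, $\kappa=\sqrt{65}/2$, $g_i(x_i)=\kappa x_i$ and
$$J_i=\tfrac12\|x_i\|^2+6\sum_{j\in\mathcal N_i}x_i^\top Ex_j-\kappa\mathbf 1^\top x_i.$$
This is (17) with $\mu=1$, $\beta=12$, $\theta^2=145$ and $\xi=\frac12(1,-1,1,-1)$. The condition of [12] is $\alpha>36.25$, whereas (4) gives $S=13$ and $\alpha_*=3.2$.

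At $\alpha=3.2$ and $\omega=8/3$, one finds $\Gamma(\omega)h_1(\omega)=65/4=\kappa^2$, so (18) is a feasible periodic orbit. For every $\alpha>3.2$, every feasible trajectory of the same game converges exponentially to $x^*=0$.

## 7 Conclusion

We determined how large the barrier gain must be for the safe GNE seeking dynamics of [12] to converge, in terms of $\mu$, $\theta$ and the largest Laplacian eigenvalue. Above the threshold, convergence is exponential, the constraints may be nonlinear, and no rank condition is needed. At or below it, periodic orbits occur. For affine constraints and large consensus gain, a rescaled threshold governs the partial-information dynamics.

Three questions remain open: the exact threshold on graphs that are not hub-free, the extension of Theorem 3 to nonlinear constraints, and the effect of solving the coupled QPs only approximately.
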